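# The Worst-Case Variance of the Domination Number of Random Class Cover Catch Digraphs with Hölder Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the variance of the domination number of a random class cover catch digraph (CCCD) can be. Suppose that the two classes have sample sizes proportional to $n$ and densities on the Euclidean unit cube of dimension $d\ge2$. The densities may vanish. They have Hölder smoothness $s\ge0$, with a fixed and sufficiently large constant, where $s=0$ means bounded. We prove that the largest possible variance has exact order
$$n^{\max\{1,\;2(d-1)/(d+s)\}}.$$
Thus the linear order found by Wierman and Xiang in one dimension persists if and only if $s\ge d-2$. For each $0\le s<d-2$ we construct a fixed pair of densities which attains this order up to a power of $\log n$, and for which the Central Limit Theorem (CLT) fails under every normalization.

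**Keywords:** Class Cover Catch Digraph, Domination Number, Variance, Central Limit Theorem, Efron–Stein Inequality

## 1 Introduction

This article concerns the fluctuations of the domination number of CCCDs in two or more dimensions. Wierman and Xiang [12] showed that its variance grows linearly for uniform data on an interval. They proposed to prove a CLT in that case, then for general distributions, and finally in higher dimensions. We show that in dimension $d\ge3$ both linear variance and the CLT can fail for continuous densities, and we find the exact smoothness which restores a linear bound.

The rest of this Introduction defines the model, and Section 2 reviews earlier results. Section 3 proves an upper bound on the variance when the non-target class has a Hölder density. Section 4 gives examples which attain it. Section 5 gives the counterexample to the CLT, and Section 6 lists some remaining questions.

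### 1.1 The Sampling Model

Let $\Omega=[0,1]^d$, $d\ge2$, with Euclidean distance. The *target* points $X_1,X_2,\dots$ and the *non-target* points $Y_1,Y_2,\dots$ are independent, with distributions $F_{\mathcal X}$ and $F_{\mathcal Y}$ on $\Omega$. We always assume that $F_{\mathcal Y}$ has a density $f_{\mathcal Y}$.

Let $\mathcal H(0,L)$ be the set of Borel functions from $\Omega$ to $[0,L]$. For $s>0$, put $k=\lceil s\rceil-1$. Then $\mathcal H(s,L)$ consists of the non-negative functions on $\Omega$ whose derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$. Set
$$\beta=\frac{d-1}{d+s},$$
so that $2\beta>1$ exactly when $s<d-2$.

Positive constants $c,C$ may change from line to line. They depend only on $d,s,L$ and, in Sections 4 and 5, on the limiting ratio $r$ of the sample sizes. We write $a\asymp b$ for $cb\le a\le Cb$. If $Q$ is a cube, $tQ$ is the concentric closed cube whose side is $t$ times as long.

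### 1.2 The Class Cover Problem

Given $n$ target points and $m$ non-target points, let $\rho(x)$ be the distance from $x$ to the nearest non-target point, or $\infty$ if there is none. The *covering ball* of $X_i$ is the open ball $B(X_i,\rho(X_i))$. The CCCD has an arc from $X_i$ to every other target point in this ball. Its *domination number* $\Gamma_{n,m}$ is the least number of covering balls whose union contains all the target points. Finding such a family is the class cover problem of Cannon and Cowen [1].

A new non-target point can only shrink the balls, and a new target point can be covered by its own ball. Hence
$$\Gamma_{n,m+1}\ge\Gamma_{n,m},\qquad \Gamma_{n+1,m}\le\Gamma_{n,m}+1. \tag{1}$$
We write $Y(A)$ for the number of non-target points in $A$, and call $A$ *free* if $Y(A)=0$.

## 2 Earlier Results for Random CCCDs

For uniform data on an interval, Priebe, DeVinney and Marchette [8] found the distribution of $\Gamma_{n,m}$, and DeVinney and Wierman [5] proved a strong law. Wierman and Xiang [12, 13] extended the strong law to non-uniform densities, and Ceyhan [2] studied the distribution in the non-uniform case. The result we seek to extend is the following.

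**Theorem 2.1** (Wierman and Xiang [12])**.** *If both classes are uniform on $[0,1]$ and $m/n\to r\in(0,\infty)$, then $\operatorname{Var}(\Gamma_{n,m})/m$ converges to an explicit positive rational function of $r$.*

Xiang and Wierman [14] later proved the CLT in this setting. In higher dimensions, Ceyhan, Wierman and Xiang [3] obtained a weak law of large numbers for bounded continuous densities. We know of no published result on the order of the variance when $d\ge2$.

On the line, adding one point changes the domination number by a bounded amount. In higher dimensions, one large ball may cover many target points which lie close to non-target points and are expensive to cover in any other way. A single observation can create or destroy that ball. The results below measure the size of this effect.

## 3 An Upper Bound on the Variance

**Theorem 3.1.** *Let $d\ge2$ and $s\ge0$. If $F_{\mathcal X}$ is any distribution on $\Omega$ and $f_{\mathcal Y}\in\mathcal H(s,L)$, then for all $n,m\ge1$,*
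$$\operatorname{Var}(\Gamma_{n,m})\le C\,(n+m+m^{2\beta}).$$

As in [5], it is convenient to work with Poisson processes.

**Proposition 3.2.** *Let the two classes be independent Poisson processes on $\Omega$. Suppose that the target intensity is any finite measure, and that the non-target intensity is $\lambda=mf\,dx$, with $m\ge1$ and $f\in\mathcal H(s,L)$. Then the domination number $\Gamma$ satisfies $\operatorname{Var}(\Gamma)\le C(m+m^{2\beta})$.*

Theorem 3.1 follows from this proposition and the next lemma.

**Lemma 3.3.** *Let $G_{n,m}\in[0,n]$ be functions of the first $n$ target and $m$ non-target points which satisfy (1). Let $N,M$ be Poisson variables with integer means $n,m\ge1$, independent of each other and of the data. Then*
$$\operatorname{Var}(G_{n,m})\le8\operatorname{Var}(G_{N,M})+8n.$$

*Proof.* The variable $H_{n,m}=G_{n,m}-n$ is non-increasing in $n$ and non-decreasing in $m$. Let $b=EH_{N,M}$. An integer Poisson mean is also a median, so the event $\{N\le n,\ M\ge m\}$ has probability at least $1/4$. It is independent of the data, and on it $H_{n,m}\le H_{N,M}$. Hence
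$$E(H_{n,m}-b)_+^2\le4E(H_{N,M}-b)_+^2 .$$
The event $\{N\ge n,\ M\le m\}$ gives the same inequality for the negative parts. Adding the two gives $\operatorname{Var}(G_{n,m})\le4\operatorname{Var}(G_{N,M}-N)$, and the lemma follows. $\square$

To prove Proposition 3.2 we remove large balls near each location, one scale at a time, and apply the Efron–Stein inequality after each removal.

### 3.1 Three Lemmas

Let $Q_0=[0,2^j)^d$, where $2^j$ is the least power of 2 exceeding $\sqrt d$. Let $\ell_0$ and $\delta$ be the largest powers of 2 not exceeding $m^{-1/d}$ and $m^{-1/(d+s)}$, respectively. Thus $\ell_0\le\delta\le1$.

Let $\mathcal D$ be the tree of half-open dyadic subcubes of $Q_0$ with side at least $\ell_0$. Its *leaves* are the cubes of side $\ell_0$. We write $\ell(Q)$ for the side of $Q$ and $\hat Q$ for its parent.

**Lemma 3.4.** *For each $Q\in\mathcal D$ let $G_Q$ be a square integrable function of the Poisson data. Suppose that when $Q$ is a leaf, $G_Q$ does not depend on the data in $Q$. Put $a_Q=\|G_Q-G_{\hat Q}\|_2$. If $\mathcal D\setminus\{Q_0\}$ is partitioned into families $\mathcal A_i$, each consisting of disjoint cubes, then*
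$$\sqrt{\operatorname{Var}(G_{Q_0})}\le\sum_i\Big(\sum_{Q\in\mathcal A_i}a_Q^2\Big)^{1/2}.$$

*Proof.* Let $\sigma_Q(G)=\|G-E(G\mid\text{data outside }Q)\|_2$. This is a seminorm, bounded by $\|G\|_2$. The Efron–Stein inequality [6, 9], applied conditionally on the data outside $Q$, says that
$$\sigma_Q(G)^2\le\sum_{Q'}\sigma_{Q'}(G)^2,$$
where $Q'$ runs over the children of $Q$. Therefore the numbers $v_Q=\sigma_Q(G_Q)$ vanish at the leaves and satisfy
$$v_Q^2\le\sum_{Q'}(a_{Q'}+v_{Q'})^2 .$$

For any non-negative array $a$, define $w_Q(a)$ by the same recursion with equality, starting from zero at the leaves. Then $v_Q\le w_Q(a)$. By induction and Minkowski's inequality, $w_Q$ is subadditive in $a$. If $a$ is supported on disjoint cubes, then $a_{Q'}$ and $w_{Q'}(a)$ are never both non-zero, so $w_{Q_0}(a)^2=\sum_Qa_Q^2$. Now write $a$ as the sum of its restrictions to the families $\mathcal A_i$. $\square$

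The second lemma is the usual cone argument for nearest neighbors, as in Stone [11].

**Lemma 3.5.** *The target points in a cube $q$ of side $h$ can be covered by at most $C(1+Y(3q))$ balls $B(x,\min\{\rho(x),h\})$ centered at target points.*

*Proof.* Cut $q$ into $C$ pieces of diameter less than $h$. If a piece contains a target point with $\rho(x)\ge h$, one ball covers the piece.

Otherwise each target point in the piece has a nearest non-target point $y\in3q$. Group these target points first by $y$, and then by a partition of the directions at $y$ into $C$ cones of angular diameter less than $60^\circ$. In each group let $x$ be farthest from $y$. Every $x'$ in the group satisfies $|x-x'|<|x-y|=\rho(x)$, so one ball covers the group. $\square$

Smoothness is used only in the third lemma. Call a dyadic cube $q$ of side $h$ *exposed* if $3q\cap\Omega$ contains a free axis-parallel cube of side $h/(8\sqrt d)$. Put
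$$\xi_q=Y(3q)\,I_{\{q\text{ is exposed}\}}.$$

**Lemma 3.6.** *There are constants $\theta,C>0$ such that $Ee^{\theta\xi_q}\le C$ whenever $h\le\delta$.*

*Proof.* Fix a grid of mesh $h/(16\sqrt d)$. At most $C$ of its cubes $q'$ lie in $3q\cap\Omega$, and if $q$ is exposed then one of them is free.

On $3q\cap\Omega$ we have $|f-P|\le Ch^s$, where $P$ is a Taylor polynomial of $f$, or $P=0$ if $s=0$. All norms on polynomials of bounded degree are equivalent, so $\sup_{3q}|P|$ is at most $C$ times the average of $|P|$ over any $q'$. Since $mh^{d+s}\le1$, this gives
$$\lambda(3q)\le C(\lambda(q')+1). \tag{2}$$
Consequently $q$ is exposed with probability at most $Ce^{-c\lambda(3q)}$. By the Cauchy–Schwarz inequality,
$$Ee^{\theta\xi_q}\le1+C\exp\{\tfrac12\lambda(3q)(e^{2\theta}-1-c)\},$$
which is bounded if $\theta$ is small. $\square$

### 3.2 Proof of Proposition 3.2

**Step 1: Truncated covering problems.** For $Q\in\mathcal D$ and $x\in\Omega$, define
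$$\tau_Q(x)=\min\{\ell(A):A\in\mathcal D,\ A\supseteq Q,\ x\in5A\}.$$
If $Q$ is not a leaf, let $G_Q$ be the least number of balls $B(x,\min\{\rho(x),\tau_Q(x)\})$, centered at target points, which cover all the target points. Since $\ell(Q_0)$ exceeds the diameter of $\Omega$, we have $G_{Q_0}=\Gamma$.

Let $Q\ne Q_0$ have side $\ell$. On $5Q$ we have $\tau_Q=\ell$ and $\tau_{\hat Q}=2\ell$. Outside $5Q$ the two functions agree, and
$$\tau_Q(x)\le\operatorname{dist}(x,Q)\qquad(x\notin5Q). \tag{3}$$
To see (3), let $A$ attain the minimum and let $A'$ be its child containing $Q$. Then $x\notin5A'$, so $\operatorname{dist}(x,Q)\ge2\ell(A')=\ell(A)$.

If $Q$ is a leaf, let $G_Q$ be the least number of balls $B(x,\min\{\rho(x),\tau_Q(x)\})$, centered at target points outside $5Q$, which cover the target points outside $9Q$. By (3), this does not depend on the data in $Q$.

Every ball in the problem for $\hat Q$ with center in $5Q$ lies in $9Q$. Covering the target points of $9Q$ by Lemma 3.5 therefore gives, for leaves and non-leaves alike,
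$$|G_Q-G_{\hat Q}|\le C(1+Y(11Q)). \tag{4}$$

**Step 2: The cost of one truncation.** We claim that
$$a_Q\le C\max\{1,\ell/\delta\}^{d-1}. \tag{5}$$
For a leaf this follows from (4), since then $\lambda(11Q)\le C$. Otherwise put $h=\min\{\ell,\delta\}$ and $k=(\ell/h)^{d-1}$.

In passing from $\hat Q$ to $Q$, the only balls which shrink are the balls $B(x,\min\{\rho(x),2\ell\})$ with $x\in5Q$ and $\rho(x)>\ell$. So $G_Q-G_{\hat Q}$ is non-negative, and is at most the number of balls $B(z,\min\{\rho(z),\ell\})$, centered at target points, needed to cover the target points in their union.

Divide the shrinking balls into $C$ groups, each having all its centers within $\ell/2$ of one point $o$. It suffices to treat the union $Z$ of one group. The set $Z$ is open and free.

A ball of the group has center $o+w$ with $|w|\le\ell/2$, and radius $t\in(\ell,2\ell]$. Its radial function about $o$, on the unit sphere, is
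$$u\mapsto\langle w,u\rangle+\big(t^2-|w|^2+\langle w,u\rangle^2\big)^{1/2}.$$
This is positive, $\ell$-Lipschitz and at most $5\ell/2$. The radial function of $Z$ is the maximum of these functions, so it has the same properties. Thus $\partial Z$ is the image of the unit sphere under a $C\ell$-Lipschitz map. In particular $\partial Z$ is connected, and for $t\le2\ell$ its $2t$-neighborhood can be cut into $C(\ell/t)^{d-1}$ sets of diameter less than $t/2$.

Consider first the target points $z\in Z$ with $t\le\operatorname{dist}(z,\partial Z)<2t$, where $t\in\{h,2h,4h,\dots,2\ell\}$. Each has $\min\{\rho(z),\ell\}\ge t/2$, so $C(\ell/t)^{d-1}$ balls cover them. The sum over $t$ is at most $Ck$.

The remaining target points of $Z$ lie within $h$ of $\partial Z$. Let $\mathcal S$ be the set of dyadic cubes of side $h$ which meet the $h$-neighborhood of $\partial Z$. It has at most $Ck$ members, all in $13Q$. It is connected if cubes with touching closures are regarded as adjacent.

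Every $q\in\mathcal S$ which contains a target point $z\in Z$ is exposed. Indeed, let $B$ be a ball of the group containing $z$. The set $B\cap\Omega$ is free and convex, and has diameter at most $4\ell$. Since the center of $B$ lies in $\Omega$, this set contains an axis-parallel cube of side $\ell/(2\sqrt d)$. Contracting that cube towards $z$ by the factor $h/(4\ell)$ gives the required free cube in $3q\cap\Omega$.

By Lemma 3.5, the target points of $Z$ can therefore be covered by $C(k+W)$ balls, where $W$ is the maximum of $\sum_{q\in\mathcal S}\xi_q$ over all connected sets $\mathcal S$ of at most $Ck$ such cubes in $13Q$.

We bound $W$ by counting lattice animals, as in [4]. There are at most $(e3^d)^j$ connected sets of $j$ cubes containing a given cube, so the maximum is over at most $e^{Ck}$ sets. The variable $\xi_q$ depends only on the non-target points in $3q$, so these variables fall into $3^d$ classes, each consisting of independent variables. Hölder's inequality and Lemma 3.6 give
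$$E\exp(3^{-d}\theta W)\le e^{Ck}.$$
Hence $P(W>Ck+t)\le e^{-ct}$ for $t\ge0$, and $\|W\|_2\le Ck$. This proves (5).

**Step 3: Summing over scales.** There are at most $C\ell^{-d}$ cubes of side $\ell$. Apply Lemma 3.4 with one family for each side. With $\ell$ running over powers of 2, (5) gives
$$\sqrt{\operatorname{Var}(\Gamma)}\le C\sum_{\ell_0\le\ell\le\delta}\ell^{-d/2}+C\delta^{1-d}\sum_{\delta<\ell\le\ell(Q_0)}\ell^{d/2-1}.$$
The first term is at most $C\sqrt m$. If $d\ge3$, the second is at most $Cm^\beta$. If $d=2$ and $s>0$, it is at most $Cm^{1/(2+s)}\log(m+1)\le C\sqrt m$. Only the case $d=2$, $s=0$ remains.

**Step 4: Bounded densities in the plane.** Here $\delta=\ell_0\asymp m^{-1/2}$. We avoid a logarithmic loss by showing that few squares come close to the bound (5).

Put $k_Q=\ell(Q)/\delta$. Call a non-leaf $Q\ne Q_0$ *porous* if

- $\lambda(11Q)>\sqrt{k_Q}$, and
- $11Q$ contains a dyadic square $H_Q$ of side $\ell(Q)/2$ with $\lambda(H_Q)\le\sqrt{k_Q}$.

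If $Q$ is not porous, then $a_Q\le C\sqrt{k_Q}$. For leaves, and when the first condition fails, this follows from (4). Suppose that the second condition fails. By Step 2, $G_Q=G_{\hat Q}$ unless some dyadic square of side $\ell(Q)/2$ in $11Q$ is free, and this event has probability at most $Ce^{-\sqrt{k_Q}}$. Since $\lambda(11Q)\le Ck_Q^2$, (4) and the Cauchy–Schwarz inequality give $a_Q\le Ck_Q^2e^{-\sqrt{k_Q}/4}\le C$.

Grouped by side, the non-porous squares thus contribute at most
$$C\sum_{\ell\ge\delta}\ell^{-1}(\ell/\delta)^{1/2}\le C\sqrt m$$
to the bound of Lemma 3.4.

Now let $Q$ be porous, of side $\ell$. Let $E_Q$ be the set of $z\in\frac12H_Q$ such that
$$\lambda(B(z,t))\le C_1\sqrt{k_Q}\,(t/\ell)^2\quad\text{for all }t\le\ell/8 .$$
These balls lie in $H_Q$. For a finite measure $\nu$ in the plane, the Hardy–Littlewood inequality [10] states that $\{z:\sup_t\nu(B(z,t))/t^2>b\}$ has area at most $C\nu(\mathbf R^2)/b$. Applying it to the restriction of $\lambda$ to $H_Q$ gives $|E_Q|\ge\ell^2/32$, if the constant $C_1$ is large enough.

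Suppose that $z\in E_Q\cap E_{Q'}$, where $Q'$ is porous of side $\ell'\le\ell/128$. Then $11Q'\subset B(z,16\ell')$, so
$$\sqrt{\ell'/\delta}<\lambda(11Q')\le256\,C_1\sqrt{\ell/\delta}\,(\ell'/\ell)^2 .$$
This forces $\ell'\ge c\ell$. Hence each point lies in at most $C$ of the sets $E_Q$. Since $E_Q\subset11A$ whenever $Q\subseteq A$, we obtain
$$\sum_{Q\subseteq A,\ Q\text{ porous}}|Q|\le C_2|A|\qquad(A\in\mathcal D). \tag{6}$$

We finish with the standard John–Nirenberg iteration. Let $\mathcal A_i$ consist of the porous squares which have exactly $i$ porous strict ancestors. The squares in each $\mathcal A_i$ are disjoint. Inside a square $A\in\mathcal A_i$, the area covered by $\mathcal A_{i+j}$ is non-increasing in $j$. By (6) it is at most $|A|/2$ when $j=\lceil2C_2\rceil$. So the total area of $\mathcal A_i$ is at most $Ce^{-ci}$.

By (5), $a_Q^2\le Cm|Q|$. The porous squares therefore contribute at most $C\sqrt m\sum_ie^{-ci/2}\le C\sqrt m$ to the bound of Lemma 3.4. $\square$

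**Remark.** If $f_{\mathcal Y}$ is bounded above and away from zero on $\Omega$, then (2) holds for all $h\le1$, with no smoothness assumption. Taking $\delta=1$ in Steps 1–3 then gives $\operatorname{Var}(\Gamma_{n,m})=O(n+m)$ in every dimension. So the examples below need regions where $f_{\mathcal Y}$ is very small.

## 4 Densities with the Largest Variance

**Theorem 4.1.** *Let $d\ge2$, $s\ge0$ and $m/n\to r\in(0,\infty)$. There is $L_0=L_0(d,s)$ such that, for each $L\ge L_0$ and all large $n$,*
$$\sup\operatorname{Var}(\Gamma_{n,m})\asymp n^{\max\{1,\,2(d-1)/(d+s)\}},$$
*where the supremum is over probability densities $f_{\mathcal X},f_{\mathcal Y}\in\mathcal H(s,L)$.*

We first record a lower bound on covering numbers. Suppose that $G$ balls, chosen from some family, cover a set of $S$ points, and that the $i$-th ball of the family contains $D_i$ of those points. Then $S\le(G\sum_iD_i^2)^{1/2}$. A second use of the Cauchy–Schwarz inequality gives
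$$EG\ge\frac{(ES)^2}{E\sum_iD_i^2}. \tag{7}$$

For example, let $f_{\mathcal X}=f_{\mathcal Y}$. The covering ball of $X_i$ contains more than $j$ target points only if the $j$ nearest neighbors of $X_i$ are all target points. By exchangeability this has probability at most $(n/(n+m))^j$. Hence, when $m/n$ is bounded below,
$$f_{\mathcal X}=f_{\mathcal Y}\quad\text{implies}\quad E\Gamma_{n,m}\ge cn. \tag{8}$$

The examples are built from the following *gadget*. Fix a $C^\infty$ function $\psi:\mathbf R\to[0,1]$ which equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Given a ball $B(o,R)\subset\Omega$ and $0<\varepsilon\le R/20$, put $t=|x-o|$ and
$$u(x)=\varepsilon^s\psi\Big(\frac t\varepsilon\Big)+\varepsilon^s\psi\Big(\frac{t-R+7\varepsilon}\varepsilon\Big),\qquad v(x)=\varepsilon^s\psi\Big(\frac{t-R+\varepsilon}\varepsilon\Big).$$
Their derivatives of order $i$ are $O(\varepsilon^{s-i})$, so their Hölder constants are bounded independently of $o,R,\varepsilon$.

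On $B(o,R)$ we shall take $f_{\mathcal X}=u$ and $f_{\mathcal Y}=v$. With $K=(R/\varepsilon)^{d-1}$, the gadget has three parts.

| Part | Location | Class | Order of its mass |
|---|---|---|---|
| Core | $t<\varepsilon$ | target | $\varepsilon^{d+s}$ |
| Inner shell | $R-8\varepsilon<t<R-6\varepsilon$ | target | $K\varepsilon^{d+s}$ |
| Outer shell | $R-2\varepsilon<t<R$ | non-target | $K\varepsilon^{d+s}$ |

A target point in the core has $\rho>R-3\varepsilon$, and one in the inner shell has $\rho>4\varepsilon$. This gives two facts.

**(a)** If the core contains a target point, one ball covers all the target points of the gadget.

**(b)** In every case, $CK$ balls cover them.

We now show that order $K$ balls are needed on average when the core is empty.

**Lemma 4.2.** *Suppose that $1\le n\varepsilon^{d+s}\le2$, that $m/n\to r\in(0,\infty)$, and that $n$ is large. Compute covering balls from the data in the gadget alone. Let $G$ be the least number of balls centered in the inner shell which cover the target points of that shell. Then the event $\mathcal N$ that the core is empty satisfies $c\le P(\mathcal N)\le1-c$, and $E(G\mid\mathcal N)\ge cK$.*

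*Proof.* The core has mass of order $1/n$, which gives the first claim.

Condition on $\mathcal N$. The target points remain independent, and outside the core their density lies between $f_{\mathcal X}$ and $2f_{\mathcal X}$. The number $S$ of them in the inner shell has mean of order $K$.

Let $x$ be in the inner shell, and let $20\le t\le R/\varepsilon$. The part of the outer shell in $B(x,t\varepsilon)$ has mass at least $ct^{d-1}/n$. Hence $T=\min\{\rho(x),R\}/\varepsilon$ satisfies $P(T>t)\le e^{-ct^{d-1}}$ for all $t\ge20$. The part of the inner shell in $B(x,t\varepsilon)$ has mass at most $Ct^{d-1}/n$, and the whole inner shell has mass at most $CK/n$.

For $X_i$ in the inner shell, let $D_i$ count the target points of that shell in its covering ball. Put $D_i=0$ otherwise. Given $X_i=x$ and the non-target points, $D_i-1$ is binomial with mean at most $C(20+T)^{d-1}$. So $E(D_i^2\mid X_i=x)\le C$, and $E\sum_iD_i^2\le CK$. Now apply (7). $\square$

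*Proof of Theorem 4.1.* The upper bound is Theorem 3.1. For the lower bounds, fix two balls $U,U'\subset\Omega$ of equal diameter, separated by more than that diameter. Let $\varphi$ and $\tilde\varphi$ be $C^\infty$ probability densities supported in $U$ and $U'$, respectively. All the densities below belong to $\mathcal H(s,L_0)$ for a suitable $L_0(d,s)$.

*The bound $cn$.* Take $f_{\mathcal Y}=\varphi$ and $f_{\mathcal X}=p\varphi+(1-p)\tilde\varphi$. At $p=0$ we have $\Gamma_{n,m}=1$. At $p=1$ we have $E\Gamma_{n,m}\ge cn$ by (8). The number $S$ of target points in $U$ is binomial with parameters $n,p$, so
$$\frac d{dp}E_p\Gamma_{n,m}=\frac{\operatorname{Cov}_p(\Gamma_{n,m},S)}{p(1-p)}\le\Big(\frac{n\operatorname{Var}_p(\Gamma_{n,m})}{p(1-p)}\Big)^{1/2}.$$
Integrating gives $cn-1\le\pi\big(n\sup_p\operatorname{Var}_p(\Gamma_{n,m})\big)^{1/2}$, as required.

*The bound $cn^{2\beta}$, when $2\beta>1$.* Make $U'$ a gadget with $\varepsilon=n^{-1/(d+s)}$, so that $K\asymp n^\beta$. Set
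$$f_{\mathcal X}=a\varphi+u,\qquad f_{\mathcal Y}=b\varphi+v,$$
where $a,b$ are normalizing constants. They lie in $(\frac12,1)$ for large $n$, because $\beta<1$.

Let $\Gamma'$ and $\Gamma''$ be the domination numbers computed from the data in $U$ alone and in $U'$ alone. If both balls contain a non-target point, then $\Gamma_{n,m}=\Gamma'+\Gamma''$. The contrary event has probability at most $2e^{-cK}$, so
$$\|\Gamma_{n,m}-\Gamma'-\Gamma''\|_2\to0. \tag{9}$$
The variable $\Gamma'$ satisfies (1), and $b\varphi$ is smooth. Proposition 3.2 with smoothness $d$, together with Lemma 3.3, gives
$$\operatorname{Var}(\Gamma')\le Cn. \tag{10}$$

By Lemma 4.2, $E\Gamma''\ge cK$. By (a), $\Gamma''=1$ with probability at least $c$. Hence $\operatorname{Var}(\Gamma'')\ge cK^2$. Since $K^2/n\to\infty$, (9) and (10) give $\operatorname{Var}(\Gamma_{n,m})\ge cn^{2\beta}$. $\square$

## 5 Failure of the CLT for Fixed Densities

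The densities in Section 4 depend on $n$. Using one gadget for each doubling of the sample size, we obtain a fixed pair at the cost of a logarithmic factor.

**Theorem 5.1.** *Let $d\ge3$ and $0\le s<d-2$. For some $L$ there are probability densities $f_{\mathcal X},f_{\mathcal Y}\in\mathcal H(s,L)$, infinitely differentiable except at one point, with the following properties. Whenever $m/n\to r\in(0,\infty)$, for all large $n$,*
$$E\Gamma_{n,m}\asymp n,\qquad\operatorname{Var}(\Gamma_{n,m})\asymp\frac{n^{2(d-1)/(d+s)}}{(\log n)^{4(d-1)}}.$$
*Moreover, for any constants $a_n$ and $b_n>0$, no subsequence of $(\Gamma_{n,m}-a_n)/b_n$ converges in distribution to $N(0,1)$.*

*Proof.* For $j\ge j_0$, take a gadget $u_j,v_j$ with
$$R_j=j^{-2},\qquad\varepsilon_j=2^{-j/(d+s)},\qquad K_j=2^{\beta j}j^{-2(d-1)}.$$
Place the centers $o_j$ in order along a line, with $|o_j-o_{j+1}|=6R_j$. If $j_0$ is large, then $\varepsilon_j\le R_j/20$, all the gadgets fit inside $U'$, and their total mass in each class is less than $1/2$. Set
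$$f_{\mathcal X}=a\varphi+\sum_ju_j,\qquad f_{\mathcal Y}=b\varphi+\sum_jv_j,$$
with normalizing constants $a,b$.

The summands have disjoint supports and uniformly bounded Hölder constants. For $s>0$, their derivatives of order less than $s$ tend uniformly to zero. So both densities lie in some $\mathcal H(s,L)$, and they are smooth away from $\lim o_j$.

Define $\Gamma'$ and $\Gamma''$ as before. Then (9) and (10) hold for the same reasons. Conditioning on the numbers of points in $U$ and using (8) gives $E\Gamma'\ge cn$, so $E\Gamma_{n,m}\asymp n$.

Choose $J$ with $2^J\le n<2^{J+1}$, and put
$$K=K_J\asymp n^\beta(\log n)^{-2(d-1)}.$$
The expected number of points is of order $2^{J-j}$ in the $j$-th core, and of order $2^{J-j}K_j$ in each of the $j$-th shells. The latter quantity decreases in $j$.

*The mean of $\Gamma''$.* Outside an event of probability at most $(J+1)e^{-cK}$, every gadget with $j\le J+1$ contains a non-target point. In that case no covering ball centered in a gadget $j\ne J$ meets gadget $J$:

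- If $j<J$, its radius is at most $2R_j$, while the two gadgets are at least $4R_j$ apart.
- If $j>J$, its radius is at most $|o_j-o_{J+1}|+2R_J$, while its center is at least $|o_j-o_{J+1}|+4R_J$ from gadget $J$.

Non-target points outside gadget $J$ can only shrink the balls centered inside it. Since $1\le n\varepsilon_J^{d+s}\le2$ and $nJe^{-cK}\to0$, Lemma 4.2 gives a constant $c_0>0$ with
$$E\Gamma''\ge c_0K. \tag{11}$$

*The spread of $\Gamma''$.* For an integer $p\ge0$, let $T_p$ count the target points in the gadgets $j>J+p$. Since $0<\beta<1$, there are constants $\eta_p\to0$, independent of $n$, such that
$$\sum_{j<J-p}K_j+ET_p\le\eta_pK.$$
By (b), $\Gamma''\le C\sum_{j\le J}K_j+T_0$. As $T_0$ is binomial, it follows that
$$\|\Gamma''\|_4\le CK. \tag{12}$$

Fix $p$. The counts in the cores $J-p,\dots,J+p$ are asymptotically independent Poisson variables with means bounded away from zero. So with probability at least some $c_p>0$, all these cores are occupied. On that event, (a) and (b) give
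$$\Gamma''\le C\sum_{j<J-p}K_j+(2p+1)+T_p .$$
Also $(T_p-ET_p)/K\to0$ in probability, by Chebyshev's inequality. Taking $p$ large, we get $P(\Gamma''\le c_0K/2)\ge c_p/2$ for large $n$.

Together with (11) and (12), this shows that $\operatorname{Var}(\Gamma'')\asymp K^2$. Since $K^2/n\to\infty$, the variance estimate follows from (9) and (10).

*Limit laws.* By (9) and (10),
$$\frac{\Gamma_{n,m}-E\Gamma'}K-\frac{\Gamma''}K\to0\quad\text{in }L^2 .$$
The variables $\Gamma''/K$ are non-negative, are bounded in $L^4$, and have variance bounded away from zero. So every subsequence has a further subsequence along which $(\Gamma_{n,m}-E\Gamma')/K$ converges to a non-degenerate law on $[0,\infty)$. Such a law is not normal. By the convergence of types theorem, no other centering and scaling can give the limit $N(0,1)$. $\square$

For example, the CLT fails for some continuous densities in three dimensions, and for some Lipschitz densities in four. Any fixed number of derivatives is insufficient once the dimension is large enough.

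**Remark.** In the plane, Theorem 3.1 gives a linear bound for every bounded $f_{\mathcal Y}$. Boundedness cannot be weakened to membership in $L^p$, for any $1<p<\infty$. Take $d=2$ and $s=-1/p$ in the construction above. Then $\int(u_j^p+v_j^p)\le CR_j$, so both densities are in $L^p$. The probabilistic part of the proof uses only that $\frac12<\beta<1$, and now $\beta=1/(2-1/p)$. So the variance is again superlinear, and the CLT again fails.

## 6 Future Research Directions

A CLT for all Hölder densities of smoothness $s$ in dimension $d$ requires $s\ge d-2$. We have not shown that this condition is sufficient when the classes overlap, or that $\operatorname{Var}(\Gamma_{n,m})/n$ then converges. Theorem 5.1 shows that any approach to these questions for general densities, including the stabilization method [7] suggested in [12], needs a hypothesis beyond continuity.

We do not know the smallest possible loss in Theorem 5.1 relative to the order in Theorem 4.1. Finally, our upper bound uses the smoothness of $f_{\mathcal Y}$ alone. It would be interesting to find the largest variance when only $f_{\mathcal X}$ is assumed to be smooth.
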